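# How Far a Linear Transform Can Enlarge Principal Angles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for subspace classification improve as the principal angles between classes grow, and transforms such as TRAIT and LRT are trained to enlarge these angles. We ask what the best linear transform can guarantee when the classes are linearly dependent. Take $K\ge3$ generic subspaces of dimension $d$ in $\mathbb R^n$, with $n\ge 2d$. If $Kd\ge 2n$, no positive angle can be guaranteed. If $Kd<2n$, some transform makes every principal angle exceed $45^\circ$, however small the angles were at the start. The sharp constant is $\arccos\sqrt{(K-2)/(2K-2)}$, and for every $K$ we construct an arrangement on which no transform does better. For lines we solve the problem for all $K>n$: the best guaranteed cosine is $1/\lceil n/(K-n)\rceil$. Thus $2n-1$ lines in general position can always be separated by any angle below $60^\circ$, while TRAIT and radial isotropic position may leave an angle of order $n^{-1/2}$.

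## I. Introduction

Many classification problems are modeled by attaching a low-dimensional subspace to each class. Huang, Qiu and Calderbank [1] bounded the probability of confusing two such classes in terms of their principal angles $\theta_1\le\dots\le\theta_d$. For subspaces that meet only at the origin, their high SNR bound is proportional to $1/\prod_i\sin\theta_i$. Their low SNR bound is governed by $\sum_i\sin^2\theta_i$. These bounds led them to TRAIT, a linear transform trained to make different classes orthogonal. The Low-Rank Transform (LRT) of Qiu and Sapiro [2] has the same goal.

Orthogonality can be reached exactly when the subspaces are linearly independent. Neither paper gives a guarantee for dependent subspaces, and [2, Sec. 2.3] leaves open how the angles balance in that case. Sasmal et al. [3] use semidefinite programming to lower the coherence of a given frame by an invertible map. Packing bounds, such as the Welch bound (see [4]), limit the angles of the best arrangement of subspaces. They do not say which arrangements can be reached from a given one.

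The strongest general guarantee that we know comes from *radial isotropic position*, in which the orthogonal projections onto the $K$ subspaces sum to $(Kd/n)\mathbf I$. Barthe [5] and Forster [6] established this position for lines. Dvir and Hu [7] extended it to subspaces in order to make angles large on average (see also [8]). The sum of two projections has norm $1+\cos\theta_1$, so this position gives $\cos\theta_1\le Kd/n-1$. That guarantee fades to nothing as $Kd/n$ approaches 2. We show that the true guarantee stays above $45^\circ$ and then drops to zero in one step.

Our contributions are the following.

1. We prove that a dimension condition alone ensures a transform with all principal angles above $45^\circ$. For generic subspaces with $n\ge2d$ the condition is $Kd<2n$, and without it no positive angle can be guaranteed.
2. For every $K$ we find the sharp angle under this condition, and we construct an arrangement on which no linear transform improves on it.
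3. For lines we find the guaranteed angle for every $K$ and $n$. We also show that TRAIT and radial isotropic position can miss it by an unbounded factor.

Section II sets up the geometry. Section III treats subspaces in three regimes of redundancy, and Section IV treats lines. Section V compares the optimum with existing transforms, and Section VI concludes. The longer proofs are in the appendices.

*Notation.* Matrices and vectors are bold, and subspaces are calligraphic. We assume $K\ge3$ throughout.

## II. Geometric Framework

An *arrangement* is a tuple $\mathcal X=(\mathcal X_1,\dots,\mathcal X_K)$ of nonzero subspaces of $\mathbb R^n$, called classes. Its *coherence* is the cosine of the smallest principal angle between two classes. We study the least coherence that a transform can approach:

$$
\operatorname{coh}(\mathcal X)=\max_{j\ne k}\cos\theta_1(\mathcal X_j,\mathcal X_k),\qquad
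\mu(\mathcal X)=\inf_{\mathbf A\text{ invertible}}\operatorname{coh}(\mathbf A\mathcal X).
$$

With $\mathbf P=\mathbf A^\top\mathbf A$, the inequality $\operatorname{coh}(\mathbf A\mathcal X)\le\nu$ is equivalent to

$$
2\mathbf x^\top\mathbf P\mathbf y\le\nu\,(\mathbf x^\top\mathbf P\mathbf x+\mathbf y^\top\mathbf P\mathbf y)
\quad\text{for all }\mathbf x\in\mathcal X_j,\ \mathbf y\in\mathcal X_k,\ j\ne k. \tag{1}
$$

For fixed $\nu$, finding such a $\mathbf P\succ0$ is a semidefinite feasibility problem. Rectangular transforms that are injective on each class give the same infimum, because $\mathbf P$ can be approximated by $\mathbf P+\epsilon\mathbf I$. Our lower bounds therefore cover dimension reduction too.

The *redundancy* of an arrangement is

$$
\rho(\mathcal X)=\max_{\mathcal V\ne0}\ \frac{\sum_j\dim(\mathcal X_j\cap\mathcal V)}{\dim\mathcal V},
$$

where $\mathcal V$ ranges over subspaces of $\mathbb R^n$. It is unchanged by invertible transforms, and it equals 1 exactly when the classes are independent.

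Let $\mu(K,d,n)$ be the essential supremum of $\mu(\mathcal X)$ over $K$ independent, uniformly distributed $d$-dimensional subspaces of $\mathbb R^n$. We call $\arccos\mu(K,d,n)$ the *guaranteed angle*. This definition discards a null set of exactly degenerate arrangements, but it keeps arrangements whose angles are arbitrarily small.

**Lemma 1.** *Let $d<n$. Almost every arrangement of $K$ subspaces of dimension $d$ satisfies $\rho\le Kd/n$ or $\rho<n/(n-d)$.*

*Proof.* See Appendix A. ∎

Both our upper and lower bounds use the dual of (1). A *certificate of level $\nu$* is a finite list of pairs $(\mathbf x_i,\mathbf y_i)$, not all zero, with $\mathbf x_i\in\mathcal X_{j(i)}$, $\mathbf y_i\in\mathcal X_{k(i)}$ and $j(i)\ne k(i)$, such that

$$
\sum_i2\,\xi(\mathbf x_i)\xi(\mathbf y_i)\ \ge\ \nu\sum_i\big(\xi(\mathbf x_i)^2+\xi(\mathbf y_i)^2\big) \tag{2}
$$

for every linear functional $\xi$. It is *spanning* if its vectors span $\mathbb R^n$. Summing (2) over the rows of any matrix $\mathbf F$ gives

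$$
\sum_i2\langle\mathbf F\mathbf x_i,\mathbf F\mathbf y_i\rangle\ \ge\ \nu\sum_i\big(\|\mathbf F\mathbf x_i\|^2+\|\mathbf F\mathbf y_i\|^2\big). \tag{3}
$$

**Lemma 2.** *Let $\nu>0$.*

1. *If $\mu(\mathcal X)>\nu$, then $\mathcal X$ has a certificate of level $\nu$.*
2. *If $\mathcal X$ has a certificate of level $\nu$, then $\mu(\mathcal X)\ge\nu$.*
3. *Suppose that some $K$ subspaces of $\mathbb R^n$, of dimension at most $d\le n$, have a spanning certificate of level $\nu$. Then for each $\epsilon>0$ we have $\mu\ge\nu-\epsilon$ on a nonempty open set of arrangements of $d$-dimensional subspaces. In particular $\mu(K,d,n)\ge\nu$.*

*Proof.* See Appendix A. ∎

Given a certificate, let $\mathcal Y_j\subseteq\mathcal X_j$ be the span of the vectors that it takes from class $j$, and put $\mathcal V=\sum_j\mathcal Y_j$. The definition of redundancy gives

$$
N\le\rho(\mathcal X)\,v,\qquad\text{where } N=\sum_j\dim\mathcal Y_j,\quad v=\dim\mathcal V\ge1. \tag{4}
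$$

## III. The Best Transform for Subspaces

### A. The High Redundancy Regime

We begin with the case in which the class dimensions add up to at least twice the ambient dimension.

**Theorem 1.** *If $d\le n$ and $Kd\ge2n$, then $\mu(K,d,n)=1$. More precisely, for each $\epsilon>0$ there is a nonempty open set of arrangements on which every transform leaves a principal angle below $\epsilon$.*

*Proof.* We perturb an arrangement in which each coordinate axis is shared by two classes. Appendix B has the details. ∎

**Remark 1.** When $n\ge2d$, almost every arrangement in this open set has classes that meet pairwise only at the origin. Even so, under every transform the factor $1/\prod_i\sin\theta_i$ of [1, Theorem 1] exceeds $1/\epsilon$ for some pair of classes.

### B. The Low Redundancy Regime

When the classes are close to independent, the guarantee from radial isotropic position is nearly optimal.

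**Theorem 2.** *Every arrangement satisfies $\mu(\mathcal X)\le\rho(\mathcal X)-1$. If $2d\le n\le(K-2)d$, then*

$$
\frac1{\lceil n/(Kd-n)\rceil}\ \le\ \mu(K,d,n)\ \le\ \frac{Kd-n}{n}.
$$

*The two bounds agree when $Kd-n$ divides $n$.*

*Proof.* See Appendix B. The upper bound is essentially the consequence of [5]–[8] noted in Section I, and we include a short direct proof. ∎

### C. The Critical Regime

When $Kd/n$ is just below 2, Theorem 2 only places $\mu(K,d,n)$ between $1/2$ and a number close to 1. The correct constant turns out to be

$$
\nu_K=\sqrt{\frac{K-2}{2(K-1)}}<\frac1{\sqrt2}.
$$

The upper bound rests on the following lemma. It transfers the coherence of one good arrangement, in any dimension, to every arrangement of small enough redundancy.

**Lemma 3.** *Let $\mathcal W=(\mathcal W_1,\dots,\mathcal W_K)$ consist of $b$-dimensional subspaces of $\mathbb R^a$, where $0<b<a$. If $\rho(\mathcal X)<a/(a-b)$, then $\mu(\mathcal X)\le\operatorname{coh}(\mathcal W)$.*

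*Proof.* Suppose that $\operatorname{coh}(\mathcal W)<\nu<\mu(\mathcal X)$, and take a certificate of level $\nu$. The linear maps $\mathbf F:\mathcal V\to\mathbb R^a$ form a space of dimension $av$. The conditions $\mathbf F\mathcal Y_j\subseteq\mathcal W_j$ amount to $(a-b)N$ homogeneous linear equations, and $(a-b)N<av$ by (4). Hence there is a nonzero solution $\mathbf F$, which we extend linearly to $\mathbb R^n$.

For each $i$ we have $\mathbf F\mathbf x_i\in\mathcal W_{j(i)}$ and $\mathbf F\mathbf y_i\in\mathcal W_{k(i)}$, so

$$
\sum_i2\langle\mathbf F\mathbf x_i,\mathbf F\mathbf y_i\rangle\le\operatorname{coh}(\mathcal W)\sum_i\big(\|\mathbf F\mathbf x_i\|^2+\|\mathbf F\mathbf y_i\|^2\big).
$$

The last sum is positive, because the vectors of the certificate span $\mathcal V$. This contradicts (3). ∎

The count that produces $\mathbf F$ is the standard Euler form bound from the theory of quiver representations [9]. For $\mathcal W$ we use the half-dimensional equi-isoclinic subspaces of Lemmens and Seidel [10], also known as Radon–Hurwitz codes [4].

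**Theorem 3.** *If $\rho(\mathcal X)<2$, then $\mu(\mathcal X)\le\nu_K$. In particular, some invertible transform makes every principal angle between every two classes larger than $45^\circ$. The classes may have different dimensions.*

*Proof.* See Appendix C. ∎

This argument ignores almost everything about $\mathcal X$, yet its constant cannot be improved. Let $n=\binom K2+1$, and label an orthonormal basis of $\mathbb R^n$ by $\mathbf e$ and $\mathbf g_{jk}$ for $1\le j<k\le K$. Set $\mathbf g_{kj}=-\mathbf g_{jk}$, and define

$$
\mathcal X_j^\star=\operatorname{span}\{\mathbf e+\mathbf g_{jk}:k\ne j\}. \tag{5}
$$

Each class has dimension $K-1$, and the sum of any two classes contains $\mathbf e$.

**Theorem 4.** *The arrangement (5) has $\rho(\mathcal X^\star)<2$ and $\mu(\mathcal X^\star)=\nu_K$. Moreover, if $n\ge2d$ and $Kd<2n$, then*

$$
\mu(K,d,n)\le\nu_K,
$$

*with equality whenever $n\le\lfloor Kd/2\rfloor+\lfloor d/(K-1)\rfloor$.*

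*Proof.* We exhibit a certificate for which (2) is an identity. Appendix C has the details. ∎

**Remark 2.**

1. For $n\ge2d$ the guaranteed angle is either zero or larger than $45^\circ$. In the second case, one transform achieves $\prod_i\sin\theta_i>2^{-d/2}$ and $\sum_i\sin^2\theta_i>d/2$ for all pairs of classes at once.
2. The Welch bound does not detect the obstruction in (5). In these dimensions it is below $1/\sqrt{K-1}$, while $\nu_K$ increases to $1/\sqrt2$.
3. The subspaces $\mathcal W_j$ have dimension exponential in $K$, but they appear only in the proof. The transform itself is found from (1).

### D. A Numerical Example

Take $K=10$ classes of dimension $d=9$, the dimension used for face images in [1]. Theorems 1, 2 and 4 give the first four entries below, and the last is the independent case.

| Ambient dimension $n$ | 45 | 46 | 60 | 72 | 90 |
|---|---|---|---|---|---|
| $\mu(10,9,n)$ | $1$ | $2/3$ | $1/2$ | $1/4$ | $0$ |
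| Guaranteed angle | $0^\circ$ | $48.2^\circ$ | $60^\circ$ | $75.5^\circ$ | $90^\circ$ |

At $n=46$, the bound from radial isotropic position gives only $17^\circ$.

## IV. Lines: The Exact Guarantee

For one-dimensional classes, a certificate defines a weighted graph on the classes. In place of a fixed arrangement $\mathcal W$, we can then use a coloring adapted to this graph. The coloring comes from the local optimality argument of Lovász [11].

**Theorem 5.** *Let $\mathcal X$ be an arrangement of lines and let $m\ge2$ be an integer. If $\rho(\mathcal X)<m/(m-1)$, then $\mu(\mathcal X)\le1/m$. For all $K>n$,*

$$
\mu(K,1,n)=\frac1{\lceil n/(K-n)\rceil},
$$

*and the upper bound holds whenever every $n$ of the lines are linearly independent.*

*Proof.* See Appendix D. ∎

**Remark 3.** The guaranteed angle for lines is a step function of $K/n$. It is $0^\circ$ for $K/n\ge2$, it is $60^\circ$ for $3/2\le K/n<2$, it is $\arccos(1/3)$ for $4/3\le K/n<3/2$, and so on. Since $\nu_K>1/2$ for $K\ge4$, Theorem 4 shows that subspaces are strictly harder to separate than lines.

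## V. Comparison with Related Methods

TRAIT minimizes $\|\mathbf X^\top\mathbf A^\top\mathbf A\mathbf X-\mathbf T\|_F$. Here the columns of $\mathbf X$ are the training samples, and $\mathbf T$ is the block diagonal matrix of within-class Gram matrices. With one unit vector per class, $\mathbf T=\mathbf I$. At full output dimension the minimizer then satisfies $\mathbf A^\top\mathbf A=(\mathbf X\mathbf X^\top)^{-1}$ [1, Proposition 1].

**Proposition 1.** *Let $\mathbf e_0,\dots,\mathbf e_{n-1}$ be an orthonormal basis and let $\delta>0$. Consider the $2n-1$ lines spanned by $\mathbf e_0$ and by $\mathbf e_l\pm\delta\mathbf e_0$ for $1\le l<n$.*

1. *Some transform makes all angles at least $60^\circ$.*
2. *TRAIT, trained as above, leaves an angle of at most $2\sqrt2\,\delta$.*
3. *For $\delta=(2n-1)^{-1/2}$ the lines are in radial isotropic position, and two of them meet at the angle $\arccos(1-1/n)$.*

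*Proof.* Let $\mathbf f_0,\dots,\mathbf f_n$ be orthonormal. Map $2\delta\mathbf e_0$ to $\mathbf f_0-\mathbf f_n$ and $\mathbf e_l+\delta\mathbf e_0$ to $\mathbf f_l-\mathbf f_n$. Then $\mathbf e_l-\delta\mathbf e_0$ goes to $\mathbf f_l-\mathbf f_0$, and every angle is $60^\circ$ or $90^\circ$.

Next, $\mathbf X\mathbf X^\top=\operatorname{diag}(s_0,s,\dots,s)$, where

$$
s_0=1+\frac{2(n-1)\delta^2}{1+\delta^2}\ge1,\qquad s=\frac2{1+\delta^2}\le2.
$$

So TRAIT replaces $\delta$ by $\delta\sqrt{s/s_0}\le\sqrt2\,\delta$, which proves the second claim. If $\delta^2=1/(2n-1)$, then $s_0=s$ and $(1-\delta^2)/(1+\delta^2)=1-1/n$, which proves the third. ∎

Our results concern the angles, which are what TRAIT and LRT aim to enlarge. A transform also acts on the signal energy and on any mismatch already present in the data, and an invertible transform cannot change the MAP error. We place no bound on the condition number of $\mathbf A$.

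## VI. Conclusion

The angle that a linear transform can guarantee has a sharp threshold at redundancy 2. Below the threshold it is at least $\arccos\nu_K>45^\circ$, and this constant is optimal for every $K$. At and above the threshold it is zero. For lines the guarantee is now known for all parameters. For $d\ge2$, its exact value remains open in general outside the equality cases of Theorems 1, 2 and 4.

## Appendix A: Proofs for the Geometric Framework

**Proof of Lemma 1.** Fix integers $v\ge1$ and $y_1,\dots,y_K$. Consider the tuples $(\mathcal V,\mathcal X_1,\dots,\mathcal X_K)$ with $\dim\mathcal V=v$ and $\dim(\mathcal X_j\cap\mathcal V)=y_j$. We choose $\mathcal V$, then each intersection, and then each $\mathcal X_j$ modulo that intersection. So these tuples, if any exist, form a manifold of dimension

$$
v(n-v)+\sum_j\big[y_j(v-y_j)+(d-y_j)(n-d)\big].
$$

If this is less than $Kd(n-d)$, the arrangements that occur form a null set. There are finitely many choices of the integers. Hence, for almost every arrangement, every $\mathcal V\ne0$ satisfies

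$$
\sum_jy_j(n-d-v+y_j)\le v(n-v).
$$

Take $\mathcal V$ with $\sum_jy_j=\rho v$. Using $\sum_jy_j^2\ge\rho^2v^2/K$ and dividing by $v$, we get

$$
(\rho-1)n-\rho d\le v\,(\rho-1-\rho^2/K).
$$

If the right side is negative, then $\rho<n/(n-d)$. Otherwise $\rho>1$, and $v\le Kd/\rho$ bounds the right side by $Kd(\rho-1)/\rho-\rho d$. This gives $\rho\le Kd/n$. ∎

**Proof of Lemma 2.** *Part 1.* Define

$$
\mathbf C(\mathbf x,\mathbf y)=\mathbf x\mathbf y^\top+\mathbf y\mathbf x^\top-\nu(\mathbf x\mathbf x^\top+\mathbf y\mathbf y^\top).
$$

Let $\Omega$ be the convex hull of these matrices, taken over $\mathbf x,\mathbf y$ from different classes with $\|\mathbf x\|^2+\|\mathbf y\|^2=1$. This set is compact.

Suppose that $\Omega$ misses the positive semidefinite cone. Strict separation gives $\mathbf P\succeq0$ with $\max_{\mathbf C\in\Omega}\operatorname{tr}(\mathbf P\mathbf C)<0$. The same inequality holds for $\mathbf P+\epsilon\mathbf I$ when $\epsilon>0$ is small. Then (1) gives $\mu(\mathcal X)\le\nu$, a contradiction.

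So some convex combination $\sum_i\lambda_i\mathbf C(\mathbf x_i,\mathbf y_i)$ is positive semidefinite. The pairs $\sqrt{\lambda_i}\,(\mathbf x_i,\mathbf y_i)$ form a certificate.

*Part 2.* Apply (3) with $\mathbf F=\mathbf A$ invertible. The sum on the right is positive, and the left side is at most $\operatorname{coh}(\mathbf A\mathcal X)$ times that sum.

*Part 3.* Enlarge the subspaces to dimension $d$, and let $0<\epsilon<\nu$. Because the certificate is spanning, the difference of the two sides of (2) at level $\nu-\epsilon$ is a positive definite form in $\xi$. For a nearby arrangement, replace each vector of the certificate by its orthogonal projection onto the perturbed class. The form varies continuously, so it stays positive definite on a neighborhood. Part 2 applies on that neighborhood, which has positive measure. ∎

## Appendix B: Proofs for High and Low Redundancy

We first construct the certificates used in both regimes.

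**Lemma 4.** *Let $m$ be an integer with $1\le m\le K-1$ and $n(1+1/m)\le Kd$. Then some $K$ subspaces of $\mathbb R^n$, of dimension at most $d$, have a spanning certificate of level $1/m$.*

*Proof.* Write $\mathbb R^n$ as a direct sum of $\lceil n/m\rceil$ nonzero summands of dimension at most $m$. In a summand of dimension $\ell$, choose spanning vectors $\mathbf s_0,\dots,\mathbf s_\ell$ with sum zero.

List all these vectors, summand by summand, and deal them to the $K$ classes in cyclic order. Let each class be the span of the vectors it receives. There are $n+\lceil n/m\rceil\le Kd$ vectors, so each class receives at most $d$. Since $\ell+1\le K$, vectors from one summand go to different classes.

Squaring $\sum_p\xi(\mathbf s_p)=0$ gives

$$
\sum_{p<p'}2\,\xi(\mathbf s_p)\xi(-\mathbf s_{p'})=\sum_p\xi(\mathbf s_p)^2=\frac1\ell\sum_{p<p'}\big(\xi(\mathbf s_p)^2+\xi(\mathbf s_{p'})^2\big).
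$$

Since $1/\ell\ge1/m$, the pairs $(\mathbf s_p,-\mathbf s_{p'})$ from all the summands form the required certificate. ∎

**Proof of Theorem 1.** Apply Lemma 4 with $m=1$, and then part 3 of Lemma 2. ∎

**Proof of Theorem 2.** The first claim is trivial if $\mu(\mathcal X)=0$. Otherwise let $0<\nu<\mu(\mathcal X)$, and take a certificate of level $\nu$. On the $N$-dimensional space of tuples $(\xi_1,\dots,\xi_K)$, where $\xi_j$ is a functional on $\mathcal Y_j$, define the quadratic forms

$$
B=\sum_i2\,\xi_{j(i)}(\mathbf x_i)\,\xi_{k(i)}(\mathbf y_i),\qquad
D=\sum_i\big(\xi_{j(i)}(\mathbf x_i)^2+\xi_{k(i)}(\mathbf y_i)^2\big).
$$

The form $D$ is positive definite and block diagonal. The form $B$ has zero diagonal blocks and satisfies $B\ge-D$. So the eigenvalues of $B$ relative to $D$ are at least $-1$ and sum to zero.

Restrictions of functionals on $\mathcal V$ form a $v$-dimensional subspace on which $B\ge\nu D$. Hence at least $v$ eigenvalues are at least $\nu$, and $v\nu\le N-v$. By (4), $\nu\le\rho(\mathcal X)-1$. This proves the first claim.

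Now put $x=n/d$, so that $2\le x\le K-2$. Then $x^2/(x-1)\le x+2\le K$, which says that $n/(n-d)\le Kd/n$. By Lemma 1, $\rho\le Kd/n$ almost everywhere, and the upper bound follows.

For the lower bound, $m=\lceil n/(Kd-n)\rceil$ satisfies the hypotheses of Lemma 4. Part 3 of Lemma 2 completes the proof. ∎

## Appendix C: Proofs for the Critical Regime

**Proof of Theorem 3.** We recall a construction of the subspaces in [10], [4]. Put $q=K-1$, and for $1\le l\le q$ let

$$
\boldsymbol\Gamma_l=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(l-1)}\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes\mathbf I_2^{\otimes(q-l)}.
$$

These matrices are symmetric and traceless, they square to $\mathbf I$, and they anticommute. Choose unit vectors $\mathbf u_1,\dots,\mathbf u_K\in\mathbb R^q$ with pairwise inner products $-1/q$, and set $\mathbf S_j=\sum_l(\mathbf u_j)_l\boldsymbol\Gamma_l$. Then

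$$
\mathbf S_j^2=\mathbf I,\qquad\operatorname{tr}\mathbf S_j=0,\qquad\mathbf S_j\mathbf S_k+\mathbf S_k\mathbf S_j=-\tfrac2q\mathbf I\quad(j\ne k).
$$

So $\boldsymbol\Pi_j=(\mathbf I+\mathbf S_j)/2$ is the orthogonal projection onto a subspace $\mathcal W_j$ of half the ambient dimension. Multiplying the last relation on both sides by $\boldsymbol\Pi_j$ gives $\boldsymbol\Pi_j\mathbf S_k\boldsymbol\Pi_j=-\boldsymbol\Pi_j/q$. Therefore

$$
\boldsymbol\Pi_j\boldsymbol\Pi_k\boldsymbol\Pi_j=\tfrac12(1-1/q)\,\boldsymbol\Pi_j=\nu_K^2\,\boldsymbol\Pi_j.
$$

Thus $\operatorname{coh}(\mathcal W)=\nu_K$, and Lemma 3 applies with $a=2b$. ∎

Two lemmas about the arrangement (5) prepare the proof of Theorem 4.

**Lemma 5.** $\rho(\mathcal X^\star)<2$.

*Proof.* Let $\pi$ be the orthogonal projection onto $\mathbf e^\perp$. It is injective on each class. Let $\mathbf Q_j$ be the orthogonal projection onto $\pi\mathcal X_j^\star=\operatorname{span}\{\mathbf g_{jk}:k\ne j\}$. Then $\sum_j\mathbf Q_j=2\mathbf I$ on $\mathbf e^\perp$.

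Given $\mathcal V\ne0$, let $\mathbf R$ and $\mathbf R_j$ be the orthogonal projections onto $\pi\mathcal V$ and $\pi(\mathcal X_j^\star\cap\mathcal V)$. Then $\mathbf R-\mathbf R_j$ is a projection and $\mathbf Q_j\mathbf R_j=\mathbf R_j$, so

$$
\operatorname{tr}(\mathbf Q_j\mathbf R)=\dim(\mathcal X_j^\star\cap\mathcal V)+\|\mathbf Q_j(\mathbf R-\mathbf R_j)\|_F^2.
$$

Summing over $j$ gives

$$
\sum_j\dim(\mathcal X_j^\star\cap\mathcal V)\le2\dim\pi\mathcal V\le2\dim\mathcal V.
$$

Suppose that both inequalities are equalities. Then $\mathbf e\notin\mathcal V$, and $\mathbf Q_j\mathbf R=\mathbf R_j$ for all $j$. So $\mathbf Q_j$ maps $\pi\mathcal V$ into $\pi(\mathcal X_j^\star\cap\mathcal V)\subseteq\pi\mathcal V$.

Pick a vector in $\pi\mathcal V$ with a nonzero coordinate along some $\mathbf g_{jk}$, and apply $\mathbf Q_j\mathbf Q_k=\mathbf Q_k\mathbf Q_j$ to it. This shows that $\mathbf g_{jk}$ lies in both $\pi(\mathcal X_j^\star\cap\mathcal V)$ and $\pi(\mathcal X_k^\star\cap\mathcal V)$. Hence $\mathbf e+\mathbf g_{jk}$ and $\mathbf e-\mathbf g_{jk}$ both lie in $\mathcal V$, which contradicts $\mathbf e\notin\mathcal V$. ∎

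**Lemma 6.** *$\mathcal X^\star$ has a spanning certificate of level $\nu_K$.*

*Proof.* With $q=K-1$, define

$$
\mathbf f_j=\frac1q\sum_{k\ne j}\mathbf g_{jk},\qquad\mathbf c_j=\mathbf e+\mathbf f_j,\qquad\mathbf z_{jk}=\mathbf g_{jk}-\mathbf f_j.
$$

The vectors $\mathbf c_j$ and $\mathbf z_{jk}$, for $k\ne j$, lie in $\mathcal X_j^\star$ and span it. Also $\sum_j\mathbf f_j=\mathbf 0$.

Put $\kappa=\sqrt{(K-2)/K}$, and choose $\psi\in(0,\pi/4)$ with $\cos2\psi=\nu_K$. Then $\sin2\psi=\sqrt{K/(2q)}$, so $\kappa\sin2\psi=\nu_K$ as well. Set

$$
\mathbf x_{jk}=\kappa\cos\psi\;\mathbf c_j-\sin\psi\;\mathbf z_{jk},\qquad
\mathbf y_{jk}=\kappa\sin\psi\;\mathbf c_j+\cos\psi\;\mathbf z_{jk}.
$$

The certificate consists of the pairs $(\mathbf x_{jk},\mathbf x_{kj})$ and $(\mathbf y_{jk},-\mathbf y_{kj})$ for $j<k$. Since $\kappa>0$, these vectors span every class, and hence they span $\mathbb R^n$.

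Fix a functional $\xi$, and write plain letters for its values, so that $f_j=\xi(\mathbf f_j)$ and so on. Let $\mathbb E$ denote the average over ordered pairs $j\ne k$. Put $\phi=\mathbb Ef_j^2$ and $\gamma=\mathbb Eg_{jk}^2$. The definitions give

$$
\mathbb Ef_j=\mathbb Eg_{jk}=0,\qquad\mathbb Ef_jg_{jk}=\phi,\qquad\mathbb Ef_kg_{jk}=-\phi,\qquad\mathbb Ef_jf_k=-\phi/q.
$$

It follows that

$$
\mathbb Ec_j^2=e^2+\phi,\qquad\mathbb Ez_{jk}^2=\gamma-\phi,\qquad\mathbb Ec_jc_k=e^2-\phi/q,
$$

$$
\mathbb Ec_jz_{kj}=-\phi+\phi/q,\qquad\mathbb Ez_{jk}z_{kj}=-\gamma+2\phi-\phi/q.
$$

Using $\cos2\psi=\kappa\sin2\psi=\nu_K$, we obtain

$$
\begin{aligned}
\mathbb E(x_{jk}x_{kj}-y_{jk}y_{kj})&=\nu_K\,\mathbb E\big(\kappa^2c_jc_k-2c_jz_{kj}-z_{jk}z_{kj}\big)\\
&=\nu_K\Big(\kappa^2e^2+\gamma-\frac{1+\kappa^2}{q}\,\phi\Big).
\end{aligned}
$$

On the other hand,

$$
\mathbb E(x_{jk}^2+y_{jk}^2)=\mathbb E(\kappa^2c_j^2+z_{jk}^2)=\kappa^2e^2+\gamma-(1-\kappa^2)\,\phi.
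$$

Both $(1+\kappa^2)/q$ and $1-\kappa^2$ equal $2/K$. So (2) holds with equality at level $\nu_K$. ∎

**Proof of Theorem 4.** Lemma 5 and Theorem 3 give $\mu(\mathcal X^\star)\le\nu_K$. Lemma 6 and part 2 of Lemma 2 give the reverse inequality.

If $n\ge2d$ and $Kd<2n$, both alternatives in Lemma 1 imply $\rho<2$. Hence $\mu(K,d,n)\le\nu_K$ by Theorem 3.

For the equality case, put $t=n-\lfloor Kd/2\rfloor\ge1$ and $d'=d-t(K-1)\ge0$. Take the classwise direct sum of $t$ copies of $\mathcal X^\star$. If $d'>0$, add one more summand, given by Lemma 4 with $m=1$, class dimension at most $d'$ and ambient dimension $\lfloor Kd'/2\rfloor$. The resulting classes have dimension at most $d$, and the ambient dimension is

$$
t\Big(\tbinom K2+1\Big)+\lfloor Kd'/2\rfloor=t+\lfloor Kd/2\rfloor=n.
$$

The certificates of the summands together form a spanning certificate of level $\nu_K$. Part 3 of Lemma 2 gives $\mu(K,d,n)\ge\nu_K$. ∎

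## Appendix D: Proof for Lines

**Proof of Theorem 5.** Suppose that $\rho(\mathcal X)<m/(m-1)$ and $1/m<\nu<\mu(\mathcal X)$. Take a certificate of level $\nu$. Let $\mathbf u_j$ span $\mathcal X_j$, and write $\mathbf x_i=a_i\mathbf u_{j(i)}$ and $\mathbf y_i=b_i\mathbf u_{k(i)}$. Define

$$
D_j=\sum_{i:\,j(i)=j}a_i^2+\sum_{i:\,k(i)=j}b_i^2,\qquad
h_{jk}=\sum_{i:\,\{j(i),k(i)\}=\{j,k\}}|a_ib_i|,
$$

so that $h_{jj}=0$. We restrict all indices to $S=\{j:D_j>0\}$, which has $N$ elements. For any functional $\xi$, with $z_j=\xi(\mathbf u_j)$, the certificate gives

$$
\sum_{j,k}h_{jk}|z_j||z_k|\ge\nu\sum_jD_jz_j^2. \tag{6}
$$

We will find a functional that violates (6).

*Weights.* The arithmetic–geometric mean inequality gives $\sum_{j,k}h_{jk}r_jr_k\le\sum_jD_jr_j^2$ for all real $r_j$. So the nonnegative symmetric matrix $(h_{jk}/\sqrt{D_jD_k})$ has largest eigenvalue at most 1. Take a positive Perron vector in each irreducible block, and divide its $j$-th entry by $\sqrt{D_j}$. This gives numbers $t_j>0$ with

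$$
\sum_kh_{jk}t_k\le D_jt_j\qquad(j\in S).
$$

*Coloring.* Color $S$ with $m$ colors so as to minimize the sum of $h_{jk}t_jt_k$ over pairs of equal color. Recoloring a single index $j$ cannot lower this sum. Hence, if $C$ is the color class of $j$,

$$
\sum_{k\in C}h_{jk}t_k\le\frac1m\sum_kh_{jk}t_k\le\frac{D_jt_j}m. \tag{7}
$$

*The functional.* Let $C$ be a largest color class. By (4), $|S\setminus C|\le(1-1/m)N<v$. So some functional $\xi$ vanishes on $\mathbf u_j$ for every $j\in S\setminus C$, but not on all of $\mathcal V$. Its vector of values $(z_j)_{j\in S}$ is nonzero and supported on $C$.

Using $2|z_j||z_k|\le(t_k/t_j)z_j^2+(t_j/t_k)z_k^2$ and then (7), we get

$$
\sum_{j,k}h_{jk}|z_j||z_k|\le\sum_{j\in C}\frac{z_j^2}{t_j}\sum_{k\in C}h_{jk}t_k\le\frac1m\sum_jD_jz_j^2.
$$

This contradicts (6), and so $\mu(\mathcal X)\le1/m$.

Finally, let $K>n$ and $m=\lceil n/(K-n)\rceil$. If every $n$ of the lines are independent, which holds almost everywhere, then $\rho=K/n$. For $m\ge2$, the inequality $(m-1)(K-n)<n$ says that $\rho<m/(m-1)$, so $\mu(\mathcal X)\le1/m$. For $m=1$ this bound is trivial. Lemma 4 with $d=1$ and part 3 of Lemma 2 give the matching lower bound. ∎
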